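# Unavoidable Diffusion of Responsibility in Sequential Collective Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Responsibility for a collective decision is diffused when several agents could each have prevented its outcome. Naumov and Tao proved that a finite sequential mechanism with perfect information can avoid diffusion only if it is an elected dictatorship. For the same class of mechanisms, this paper determines how much diffusion is unavoidable under any given distribution of power.

Among the mechanisms that give every coalition the same power as a given one, the least worst-case number of agents responsible for an alternative equals the largest number of pairwise disjoint coalitions that can each block it. One mechanism attains this minimum for all alternatives at once.

The paper also strengthens the theorem of Naumov and Tao to an exact characterization of diffusion-free mechanisms. Finally, it shows that a mechanism with at most $k$ responsible agents at each outcome has the same distribution of power as an "elected $(k+1)$-oligarchy". The number $k+1$ can always be replaced by $k$ exactly when $k=1$ or there are at most four alternatives.

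## Introduction

When many people or software agents take part in a decision, it can be true of several of them that they could have stopped it. This *diffusion of responsibility* makes it hard to call anyone to account, so the designer of a decision procedure has a reason to limit it. The designer, however, is rarely allowed to change who holds power. We ask how far diffusion can be reduced if the power of every group must remain as it is.

Consider the ratification of an amendment to the US Constitution, which needs 38 of the 50 states. Suppose that the states answer one at a time, publicly and irrevocably. The first 12 reject the amendment and the other 38 ratify it. Who is responsible for its adoption?

We use *counterfactual* responsibility, which goes back to the principle of alternative possibilities discussed by Frankfurt (1969). An agent is responsible for an outcome if, at some moment of the process, the agent had a strategy that would have prevented it against any behavior of the others (Yazdanpanah et al. 2019; Baier, Funke, and Majumdar 2021). After the twelfth rejection, each of the remaining states had such a strategy. Thus, 38 states are responsible.

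Naumov and Tao (2025a) studied finite deterministic mechanisms in which agents move one at a time and observe all earlier moves. All our results concern this class. Their main theorem says that if no outcome has two responsible agents, then the mechanism is an *elected dictatorship*: every play passes through a point where a single agent can secure whichever alternative it wants. This condition is necessary but not sufficient. The theorem also does not distinguish a mechanism with two responsible agents from one with 38.

Call two mechanisms *equivalent* if each coalition can guarantee the same sets of alternatives in both. In a mechanism equivalent to our roll call, any 38 states can secure adoption and any 13 can block it. There is room for three disjoint groups of 13 states, but not for four. It turns out that every such mechanism has a play in which three states are responsible for adoption, and that in one such mechanism there are never more than three.

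This is an instance of our main result, Theorem 1: **within a class of equivalent mechanisms, the least worst-case number of agents responsible for an alternative is the largest number of pairwise disjoint coalitions that can each block it.** Moreover, one mechanism is optimal for all alternatives simultaneously. The theorem holds for any finite number of agents and alternatives.

Two further results describe the structure of mechanisms with little diffusion. Theorem 2 shows that **a mechanism is diffusion-free if and only if it is an elected dictatorship in which every dictator stays in office**, meaning that the dictator remains able to secure each alternative that is still reachable. This contains the theorem of Naumov and Tao, and the proof needs no bisimulation. Theorem 3 replaces the dictator by coalitions of bounded size. It shows that **a mechanism with at most $k$ responsible agents at each outcome is equivalent to an elected $(k+1)$-oligarchy**, and to an elected $k$-oligarchy if $k=1$ or there are at most four alternatives. In all other cases $k+1$ is best possible.

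Several other papers are close to this one. Naumov and Tao (2025b) showed that, with two alternatives and perfect information, the elected dictatorships are exactly the mechanisms in which someone is always responsible. Braham and van Hees (2018) obtained a dictatorship theorem for a different notion of responsibility. Jiang and Naumov (2025) determined the complexity of recognizing diffusion-free mechanisms given by Boolean formulae. Mohsen and Naumov (2026) count responsible agents, as we do, but they seek *at least* $k$ of them at each harmful outcome. They keep the tree and reassign its nodes, whereas we keep the power of coalitions and change the tree.

The record of what each coalition can guarantee is the *effectivity function* of Moulin and Peleg (1982). Constructions of games with a prescribed effectivity function are well known (Moulin 1983; Peleg 1998; Boros et al. 2010), including games with perfect information (Pauly 2001). The first stage of our construction, in which agents form coalitions by naming them, is taken from this literature. The later stages, which control responsibility, are to our knowledge new. They use the idea, familiar from impartial nomination (Holzman and Moulin 2013), that an agent should not be able to secure its own appointment.

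The next section gives the definitions. The section after it proves the lower bound, builds the optimal mechanism, and ends with the three theorems.

## Decision-Making Mechanisms

We use the model of Naumov and Tao (2025a). We take the set of agents to be finite. This is harmless because an agent who never moves has no power and is never responsible.

**Definition 1.** A *mechanism* is a tuple $(Ag,Alt,T,act,\ell)$, where

1. $Ag$ is a finite set of agents,
2. $Alt$ is a set of at least two alternatives,
3. $T$ is a finite rooted tree,
4. $act$ assigns an agent to each non-leaf node,
5. $\ell$ is a surjection from the leaves onto $Alt$.

If $\ell$ is not required to be surjective, we call the tuple a *procedure*. Definitions 2 and 3 and Lemma 1 apply to procedures as well. Each node is its own ancestor and its own descendant. By $Out(v)$ we denote the set of labels of the leaves that descend from $v$. A *coalition* is a subset of $Ag$, and we identify an agent $a$ with the coalition $\{a\}$.

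**Definition 2.** A coalition $C$ *forces* a set $S\subseteq Alt$ at a node $v$ if one of the following holds:

1. $v$ is a leaf and $\ell(v)\in S$,
2. $v$ is not a leaf, $act(v)\in C$, and $C$ forces $S$ at some child of $v$,
3. $v$ is not a leaf, $act(v)\notin C$, and $C$ forces $S$ at every child of $v$.

The coalition *forces an alternative* $Y$ if it forces $\{Y\}$. It *blocks* $Y$ if it forces $Alt\setminus\{Y\}$. When no node is mentioned, we mean the root.

In other words, $C$ forces $S$ at $v$ when its members have a joint strategy under which every play from $v$ ends in $S$. The empty coalition forces $S$ at $v$ iff $Out(v)\subseteq S$. Hence, at the root of a mechanism, it neither forces nor blocks any alternative. The next lemma collects standard facts.

**Lemma 1.** *At any node $v$:*

1. *If $C$ forces $S$, then every superset of $C$ forces every superset of $S$.*
2. *$C$ forces $S$ iff $Ag\setminus C$ does not force $Alt\setminus S$. In particular, $C$ forces $Y$ iff $Ag\setminus C$ does not block $Y$.*
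3. *If pairwise disjoint coalitions $C_1,\dots,C_r$ force $S_1,\dots,S_r$, respectively, then there is a path from $v$ to a leaf such that each $C_i$ forces $S_i$ at every node of the path. In particular, the sets $S_i$ have a common element.*
4. *A coalition that forces $Y$ meets every coalition that blocks $Y$, including every coalition that forces another alternative.*

*Proof.* Items 1 and 2 follow from Definition 2 by induction on the height of $v$. For item 3, the acting agent belongs to at most one $C_i$. Move to a child where that coalition forces its set, or to any child if there is no such coalition. The other coalitions force their sets at all children, so the step can be repeated until a leaf is reached. Item 4 follows from items 1 and 3. $\square$

**Definition 3.** An agent is *responsible* at a leaf $z$ if the agent blocks $\ell(z)$ at some ancestor of $z$.

**Definition 4.** For a mechanism $M$ and an alternative $Y$, the *diffusion* $d_Y(M)$ is the largest number of agents responsible at a single leaf labeled $Y$. Let $d(M)=\max_Y d_Y(M)$. The mechanism is *diffusion-free* if $d(M)\le 1$.

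**Definition 5.** The *blocking number* $\nu_Y(M)$ is the largest number of pairwise disjoint coalitions that each block $Y$ in $M$.

The coalition $Ag$ blocks every alternative, so $\nu_Y(M)\ge1$. In the ratification roll call, $\nu_{\rm Yes}=3$ and $\nu_{\rm No}=1$.

**Definition 6.** Two mechanisms with the same agents and alternatives are *equivalent* if each coalition forces the same sets in both.

Equivalent mechanisms have the same blocking numbers. Unlike the bisimulation of Naumov and Tao (2025a), equivalence does not preserve diffusion.

**Definition 7.** An agent is a *dictator* at a node $v$ if the agent forces every alternative at $v$. This dictator *stays in office* if, at each descendant $u$ of $v$, the agent forces every alternative in $Out(u)$. A mechanism is an *elected dictatorship* if each leaf has an ancestor at which there is a dictator.

For example, suppose that a legislature can reject a bill or send it to a president, and can override the president's veto. The legislature is a dictator at the root. It does not stay in office: once the bill is on the president's desk, rejection is still possible, but the legislature cannot force it.

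**Definition 8.** For $k\ge1$, a mechanism is an *elected $k$-oligarchy* if each leaf has an ancestor at which every alternative is forced by some coalition of at most $k$ agents.

The coalition may depend on the alternative. By item 4 of Lemma 1, the elected 1-oligarchies are exactly the elected dictatorships.

## Technical Results

We first show that disjoint blocking coalitions produce distinct responsible agents. We then describe a procedure for finishing a decision without spreading responsibility, and use it as the last stage of an optimal mechanism.

We describe procedures by their rules. The nodes of the tree are the histories of moves. Whenever the rules leave an order or a selection open, it is fixed in advance as a function of the history.

### Lower Bound

**Lemma 2.** *Suppose that $Y\in Out(v)$ and that pairwise disjoint coalitions $C_1,\dots,C_r$ block $Y$ at $v$. Then $v$ has a descendant leaf labeled $Y$ at which each $C_i$ contains a responsible agent.*

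*Proof.* We use induction on the height of $v$. If $v$ is a leaf, then $\ell(v)=Y$, so $r=0$ and there is nothing to prove. Otherwise, let $a=act(v)$ and let $w$ be a child of $v$ with $Y\in Out(w)$. Each coalition $C_i$ that does not contain $a$ blocks $Y$ at all children of $v$. If none of them contains $a$, apply the induction hypothesis at $w$.

Now suppose that $a\in C_1$, and let $u$ be a child at which $C_1$ blocks $Y$. If $Y\in Out(u)$, apply the induction hypothesis at $u$. If $Y\notin Out(u)$, then $a$ alone blocks $Y$ at $v$ by moving to $u$. Thus, $a$ is responsible at every descendant leaf of $v$ labeled $Y$. It remains to apply the induction hypothesis to $C_2,\dots,C_r$ at $w$. $\square$

### Endgame

In the next lemma, $U_Y$ should be thought of as the agents already counted as responsible for $Y$. An alternative is "closed" if no further agent may become responsible for it.

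**Lemma 3.** *Let $|Ag|\ge3$, let $L\subseteq Alt$ be nonempty, and let a coalition $U_Y$ be given for each $Y\in L$. Suppose that some alternatives in $L$ are marked as closed and that*

*(a) $U_Y\cap U_Z\ne\varnothing$ for all closed $Y$ and $Z$, including $Y=Z$;*

*(b) if $Z$ is closed and $U_Z=\{u\}$, then $u\in U_Y$ for all $Y\in L$.*

*Then there is a procedure with all leaf labels in $L$ such that, for each $Y\in L$,*

1. *for each agent $a\notin U_Y$, the coalition $Ag\setminus\{a\}$ forces $Y$;*
2. *at each leaf labeled $Y$, at most one agent outside $U_Y$ is responsible, and none is if $Y$ is closed.*

*Proof.* The procedure keeps a list of alternatives, initially $L$. While the list contains two distinct closed alternatives $Y$ and $Z$, an agent from $U_Y\cap U_Z$ must delete one of the two. When at most one closed alternative is left, a *chair* is appointed as follows.

- If the list contains a closed alternative $Z$ with $U_Z=\{u\}$, then $u$ is the chair.
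- Otherwise, two distinct candidates are fixed. They are taken from $U_Z$ if the list contains a closed alternative $Z$, and are arbitrary if it contains none. A third agent appoints one of them.

Finally, the chair picks the outcome from the list.

Let $a\notin U_Y$. Consider a node at which $Y$ is on the list and no chair has been appointed by a third agent. The coalition $Ag\setminus\{a\}$ forces $Y$ at this node in the following way. Its members never delete $Y$, and $a$ never has an opportunity to do so. If the chair is determined by the first rule, then the chair is not $a$, by condition (b). If the second rule applies and $a$ is a candidate, then the third agent, who is not $a$, appoints the other candidate. In every case the chair differs from $a$ and picks $Y$. This proves item 1.

Now consider a leaf labeled $Y$. By the previous paragraph, an agent outside $U_Y$ can block $Y$ at an ancestor of this leaf only at the chair's move. Since $Y$ is on the list at that move, only the chair can block it there. If $Y$ is closed, then the chair belongs to $U_Y$ under both rules. This proves item 2. $\square$

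### Optimal Mechanism

Fix a mechanism $M$. A *claim* is a pair $(C,S)$ such that $C$ is a nonempty coalition that forces $S$ in $M$. Let $V_Y$ be the set of agents who individually block $Y$ in $M$.

**Lemma 4.** *Let $M'$ be a procedure with the same agents and alternatives as $M$. If $C$ forces $S$ in $M'$ for every claim $(C,S)$, then $M'$ is a mechanism equivalent to $M$.*

*Proof.* In $M$, the empty coalition forces only $Alt$. Hence, whatever a coalition forces in $M$, it also forces in $M'$. In particular, $Ag$ forces each alternative in $M'$, so the labeling of $M'$ is surjective.

Suppose that $C$ does not force $S$ in $M$. By item 2 of Lemma 1, the coalition $Ag\setminus C$ forces $Alt\setminus S$ in $M$, and hence in $M'$. By the same item, $C$ does not force $S$ in $M'$. $\square$

Until Lemma 8, assume that $|Ag|\ge 3$. We define a procedure $M^*$ with five stages. It keeps a list of alternatives, initially $Alt$.

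**Stage 1 (claims).** In turn, each agent $a$ names a claim $(C,S)$ with $a\in C$. One such claim is $(\{a\},Alt)$. A claim is *formed* if all members of its coalition have named it.

Distinct formed claims have disjoint coalitions. By item 3 of Lemma 1, we can fix an alternative $O$ that belongs to $S$ for every formed claim $(C,S)$. For each formed claim with $|C|\ge2$, we also fix a *trustee* $t(C)\in C$ and a *witness* in $C\setminus\{t(C)\}$. The trustee is taken from $V_O$ if $C$ meets $V_O$.

**Stage 2 (individual vetoes).** For each formed claim $(C,S)$, each $a\in C$, and each $X\ne O$ such that $a\in V_X$, agent $a$ is asked to delete $X$ if it is still on the list. If $a$ declines, the claim is *cancelled*. Let $A$ be the list at the end of this stage.

**Stage 3 (confirmation).** For each uncancelled formed claim with $|C|\ge2$, its witness either *confirms* or cancels it.

Let $\mathcal C$ be the family of the coalitions of the confirmed claims. For each $Y\in A$, define

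$$
\begin{aligned}
U_Y&=V_Y\cup\{t(C)\mid C\in\mathcal C,\ C\text{ blocks }Y\text{ in }M\},\\
\mathcal P_Y&=\{\{a\}\mid a\in V_Y\}\cup\{C\in\mathcal C\mid C\text{ blocks }Y\text{ in }M,\ C\cap V_Y=\varnothing\}.
\end{aligned}
$$

Let $W_Y$ be the union of the members of $\mathcal P_Y$. Mark $Y$ as *closed* if $W_Y$ forces $Y$ in $M$.

**Stage 4 (joint vetoes).** For each confirmed claim $(C,S)$ and each $Y\notin S$ still on the list, the trustee $t(C)$ may delete $Y$. Note that in this situation $t(C)\in U_Y$.

**Stage 5 (endgame).** The procedure of Lemma 3 is run on the remaining list, with the sets $U_Y$ and the closed alternatives defined above.

The remaining list is nonempty because $O$ cannot be deleted before Stage 5. Conditions (a) and (b) of Lemma 3 pass from a list to its sublists, so the next lemma shows that Stage 5 is well defined.

**Lemma 5.** *For each $Y\in A$, we have $|U_Y|\le\nu_Y(M)$, and the inequality is strict if $Y$ is not closed. Conditions (a) and (b) of Lemma 3 hold for the list $A$.*

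*Proof.* In this proof, forcing and blocking refer to $M$. First, for all $C\in\mathcal C$ and $Y\in A$,

$$\text{if } C\cap V_Y\neq\varnothing,\text{ then } t(C)\in V_Y. \tag{1}$$

Indeed, let $a\in C\cap V_Y$. If $Y\ne O$, then $a$ was asked to delete $Y$ in Stage 2. Since $Y\in A$, agent $a$ declined and the claim was cancelled, contrary to $C\in\mathcal C$. Thus, $Y=O$, and (1) holds by the choice of the trustee.

By (1), the set $U_Y$ consists of exactly one agent from each member of $\mathcal P_Y$. These members are pairwise disjoint and each blocks $Y$. Hence, $|U_Y|=|\mathcal P_Y|\le\nu_Y(M)$. If $Y$ is not closed, then $Ag\setminus W_Y$ blocks $Y$ by item 2 of Lemma 1. This coalition is disjoint from all members of $\mathcal P_Y$, so the inequality is strict.

*Condition (a).* Let $Y$ and $Z$ be closed. There is an agent $a\in W_Y\cap W_Z$. For $Y\ne Z$, this follows from item 4 of Lemma 1. For $Y=Z$, it holds because the empty coalition forces no alternative.

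If $a\in V_Y\cap V_Z$, then $a\in U_Y\cap U_Z$. Otherwise, $a$ belongs to a coalition $C\in\mathcal C$, and this coalition is unique. Since $a\in W_Y$, either $a\in V_Y$ or $C\in\mathcal P_Y$. In both cases $C$ blocks $Y$. In the same way, $C$ blocks $Z$. Therefore, $t(C)\in U_Y\cap U_Z$.

*Condition (b).* Let $Z$ be closed and $U_Z=\{u\}$. Then $W_Z$ is the only member of $\mathcal P_Z$. It forces $Z$, so it blocks each $Y\in A\setminus\{Z\}$. If $W_Z=\{u\}$, then $u\in V_Y\subseteq U_Y$. Otherwise, $W_Z\in\mathcal C$ and $u=t(W_Z)\in U_Y$. $\square$

**Lemma 6.** *$M^*$ is a mechanism equivalent to $M$.*

*Proof.* We apply Lemma 4. Given a claim $(C,S)$, let all members of $C$ name it in Stage 1 and delete everything that they are asked to delete in Stage 2. The claim is then formed and not cancelled, and $O\in S$.

If $C=\{a\}$, then each $X\notin S$ satisfies $X\ne O$ and $a\in V_X$. Hence, $A\subseteq S$. If $|C|\ge2$, then the witness confirms the claim, and in Stage 4 the trustee deletes all remaining alternatives outside $S$. In both cases the outcome belongs to $S$. $\square$

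**Lemma 7.** *$d_Y(M^*)\le\nu_Y(M)$ for each alternative $Y$.*

*Proof.* Let $z$ be a leaf of $M^*$ labeled $Y$, and let $U_Y$ be the set computed on the path to $z$. Consider an agent $a\notin U_Y$ and an ancestor $v$ of $z$ that belongs to one of Stages 1–4. We show that $Ag\setminus\{a\}$ forces $Y$ at $v$, so that $a$ does not block $Y$ there.

The alternative $Y$ is on the list at $v$. From $v$ until the end of Stage 4, the agents other than $a$ obey two rules and otherwise move arbitrarily. They never delete $Y$. Also, a witness who is asked about a claim whose trustee is $a$ cancels that claim. The second rule can be followed because such a witness differs from $a$.

Consider any play from $v$ that obeys these rules. Since $a\notin V_Y$, agent $a$ cannot delete $Y$ in Stage 2. Thus, $Y$ survives that stage, and the play determines a set $U'_Y$ at the end of Stage 3.

Suppose that $a\in U'_Y$. Then $a=t(C)$ for a confirmed claim whose coalition $C$ blocks $Y$ in $M$. By the second rule, this claim was confirmed before the play reached $v$. Hence, it is also confirmed, with the same trustee, on the path to $z$. This gives $a\in U_Y$, a contradiction.

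Therefore, $a\notin U'_Y$, and $a$ cannot delete $Y$ in Stage 4. The play enters Stage 5 with $Y$ on the list. There, $Ag\setminus\{a\}$ forces $Y$ by item 1 of Lemma 3, as required.

It follows that an agent outside $U_Y$ can be responsible at $z$ only by blocking $Y$ within Stage 5. By item 2 of Lemma 3, at most $|U_Y|$ agents are responsible at $z$ if $Y$ is closed, and at most $|U_Y|+1$ otherwise. By Lemma 5, the number is at most $\nu_Y(M)$ in both cases. $\square$

**Lemma 8.** *If $|Ag|\le2$, then some mechanism $M^*$ equivalent to $M$ satisfies $d_Y(M^*)\le\nu_Y(M)$ for all $Y$.*

*Proof.* With one agent, take $M^*=M$. Suppose that $Ag=\{a,b\}$. If only $a$ blocks $Y$ and only $b$ blocks $Z$, then $Y\ne Z$, agent $a$ forces $Y$, and agent $b$ forces $Z$. This contradicts item 4 of Lemma 1. So we may assume that $b$ blocks every alternative that $a$ blocks.

In $M^*$, agent $a$ names a set that $a$ forces in $M$, and then $b$ picks the outcome from that set. Every claim of $a$ is clearly respected. So is every claim of $b$, because each set that $b$ forces in $M$ meets each set that $a$ forces in $M$. Together, the two agents can obtain any alternative, since $a$ can name $Alt$. By Lemma 4, the mechanisms are equivalent.

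On a path to a leaf labeled $Y$, the named set contains $Y$. Thus, $a$ can block $Y$ on this path only at the root. If $a$ does, then both agents block $Y$ in $M$, and $\nu_Y(M)=2$. If not, then only $b$ can be responsible, and $\nu_Y(M)\ge1$. $\square$

### Main Theorems

**Theorem 1.** *For each mechanism $M$:*

1. *every mechanism $M'$ equivalent to $M$ satisfies $d_Y(M')\ge\nu_Y(M)$ for all alternatives $Y$;*
2. *some mechanism $M^*$ equivalent to $M$ satisfies $d_Y(M^*)=\nu_Y(M)$ for all alternatives $Y$.*

*In particular, $M$ is equivalent to a mechanism with at most $k$ responsible agents at each leaf iff no alternative is blocked by $k+1$ pairwise disjoint coalitions.*

*Proof.* Coalitions that block $Y$ in $M$ also block it in $M'$. Thus, item 1 follows from Lemma 2 applied at the root of $M'$. Item 2 follows from item 1 and Lemmas 6, 7, and 8. $\square$

For example, suppose that a proposal needs $q$ out of $n$ votes, where $1\le q\le n$. A roll call makes $q$ agents responsible for adoption when the first $n-q$ votes are against. By Theorem 1, the best equivalent mechanism has

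$$d_{\rm Yes}=\left\lfloor\frac{n}{n-q+1}\right\rfloor,\qquad d_{\rm No}=\left\lfloor\frac nq\right\rfloor .$$

For a two-thirds vote among 100 senators, the number responsible for adoption drops from 67 to 2.

The tree of $M^*$ can be exponentially large, but the mechanism is easy to run. A play has $O(|Ag|\cdot|Alt|)$ moves. Its rules only require deciding whether a given coalition forces a given set in $M$, which takes one backward induction. The numbers $\nu_Y(M)$ never have to be computed.

The next theorem describes the diffusion-free mechanisms themselves, without passing to an equivalent mechanism.

**Theorem 2.** *A mechanism is diffusion-free iff it is an elected dictatorship in which every dictator stays in office.*

*Proof.* $(\Rightarrow)$ We first prove the following statement.

$(\ast)$ If an agent $a$ blocks $Y$ at $v$, node $u$ is a descendant of $v$, and $Y\in Out(u)$, then $a$ forces $Y$ at $u$.

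Otherwise, $Ag\setminus\{a\}$ blocks $Y$ at $u$. By Lemma 2, an agent other than $a$ is responsible at a descendant leaf of $u$ labeled $Y$. Agent $a$ is responsible at that leaf too, which is impossible in a diffusion-free mechanism.

A dictator blocks every alternative. Hence, by $(\ast)$, every dictator stays in office.

Given a leaf $z$, let $v$ be its lowest ancestor with $Out(v)=Alt$. Then $v\ne z$, and some alternative $Y$ is unreachable from the child of $v$ on the path to $z$. Thus, $act(v)$ blocks $Y$ at $v$. By $(\ast)$, this agent forces $Y$ at $v$, and so blocks every other alternative there. By $(\ast)$ again, the agent forces each of them. Therefore, $act(v)$ is a dictator at $v$.

$(\Leftarrow)$ Let $z$ be a leaf labeled $Y$. Let $v$ be its highest ancestor at which there is a dictator, and call this dictator $a$. Suppose that an agent $b\ne a$ blocks $Y$ at an ancestor $u$ of $z$. Since $a$ stays in office, $a$ forces $Y$ at all nodes from $v$ to $z$. By item 4 of Lemma 1, node $u$ lies strictly above $v$.

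We claim that $b$ is a dictator at every node $w$ such that $b$ blocks $Y$ at $w$ and no proper ancestor of $w$ has a dictator. We use induction on the height of $w$. If there is a dictator at $w$, then this agent forces $Y$ at $w$ and must be $b$, by item 4 of Lemma 1. If there is none, then $w$ is not a leaf, because the mechanism is an elected dictatorship. Agent $b$ blocks $Y$ at some child of $w$ if $act(w)=b$, and at all children otherwise. By the induction hypothesis, $b$ is a dictator at these children, and hence at $w$.

Taking $w=u$ contradicts the choice of $v$. Thus, no agent other than $a$ is responsible at $z$. $\square$

The last theorem determines what becomes of elected dictatorship when $k$ responsible agents are allowed.

**Theorem 3.** *Let $k\ge1$.*

1. *Each elected $k$-oligarchy is equivalent to a mechanism $M$ with $d(M)\le k$.*
2. *Each mechanism $M$ with $d(M)\le k$ is equivalent to an elected $(k+1)$-oligarchy. If $k=1$ or $|Alt|\le4$, then it is equivalent to an elected $k$-oligarchy.*
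3. *If $k\ge2$ and $m\ge5$, then some mechanism $M$ with $m$ alternatives and $d(M)\le k$ is not equivalent to any elected $k$-oligarchy.*
4. *Passing to an equivalent mechanism is necessary in item 2: for each $r\ge1$, some mechanism $M$ with two alternatives and $d(M)\le2$ is not an elected $r$-oligarchy.*

*Proof.* *Item 1.* Suppose that pairwise disjoint coalitions $C_1,\dots,C_s$ block $Y$ in an elected $k$-oligarchy. By item 3 of Lemma 1, they all block $Y$ along some path from the root to a leaf. At some node of this path, a coalition of at most $k$ agents forces $Y$. It meets each $C_i$, so $s\le k$. Now apply Theorem 1.

*Item 2.* By Theorem 1, $\nu_Y(M)\le k$ for all $Y$. The new mechanism starts with the naming of claims and the choice of $O$, as in Stage 1. This part makes sense for any number of agents. Fix a member $t(C)\in C$ for each formed claim, this time including those with $|C|=1$. Let

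$$B_Y=\{t(C)\mid (C,S)\text{ is formed and }Y\notin S\}.$$

The coalitions in this definition are pairwise disjoint and block $Y$ in $M$. Thus, $|B_Y|\le k$. Also, $B_O=\varnothing$.

Call $Y$ *full* if $|B_Y|=k$. In this case, the union of the $k$ coalitions forces $Y$ in $M$, since otherwise its complement would be one more disjoint coalition that blocks $Y$. For two full alternatives $Y$ and $Z$, these unions intersect by item 4 of Lemma 1. They therefore share a formed coalition, and $B_Y\cap B_Z\ne\varnothing$.

We now choose pairwise intersecting sets $U_Y\supseteq B_Y$, one for each alternative.

- Adding the same agent to every $B_Y$ always gives sets of size at most $k+1$.
- Suppose that some agent belongs to $B_Y$ for all full $Y$. Adding this agent to every $B_Y$ gives sets of size at most $k$. Such an agent exists if $k=1$ or if at most two alternatives are full.
- Suppose that $|Alt|\le4$ and at least three alternatives are full. Then exactly three are full, and the only other alternative is $O$. Let $U_Y=B_Y$ for the full alternatives, and let $U_O$ be any one of these three sets. Again all sizes are at most $k$.

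The mechanism continues with a list that is initially $Alt$. For each formed claim $(C,S)$, agent $t(C)$ may delete any alternatives outside $S$. The alternative $O$ survives these moves. Then, while the list contains two distinct alternatives $Y$ and $Z$, an agent from $U_Y\cap U_Z$ must delete one of the two. The last remaining alternative is the outcome.

For each claim $(C,S)$, the coalition $C$ forces $S$ by naming this claim and letting $t(C)$ delete everything outside $S$. By Lemma 4, the mechanism is equivalent to $M$. After the claims are named, only members of $U_Y$ can delete $Y$, and they are never obliged to. Hence, at that point, $U_Y$ forces $Y$ for every $Y$.

*Item 3.* Fix four of the $m$ alternatives, $X_1,\dots,X_4$. Take three agents $b_1,b_2,b_3$ and pairwise disjoint sets $P_1,\dots,P_4$ of further agents, where $|P_1|=|P_2|=|P_3|=k-2$ and $|P_4|=k-1$. Let

$$U_{X_i}=(\{b_1,b_2,b_3\}\setminus\{b_i\})\cup P_i\quad(i=1,2,3),\qquad U_{X_4}=P_4,$$

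and let $U_Y=\varnothing$ for all other alternatives $Y$.

In $M$, the list is initially $Alt$. First, for each $i\le4$, each member of $U_{X_i}$ may delete $X_i$. The list stays nonempty because $m\ge5$. Then the procedure of Lemma 3 is run on the remaining list, with the survivors among $X_1,X_2,X_3$ marked as closed. Condition (a) holds by construction, and condition (b) is vacuous because $k\ge2$.

Let $a\notin U_Y$. At any node before the endgame at which $Y$ is on the list, $Ag\setminus\{a\}$ forces $Y$ by not deleting it and then using item 1 of Lemma 3. In particular, every alternative is reachable, so $M$ is a mechanism. By item 2 of Lemma 3, at most $k$ agents are responsible for each of $X_1,X_2,X_3$, at most $(k-1)+1$ for $X_4$, and at most one for any other alternative. Thus, $d(M)\le k$.

Suppose that $M$ is equivalent to an elected $k$-oligarchy $M'$. Each agent $a$ forces the set $\{Y\mid a\notin U_Y\}$ in $M$, and hence in $M'$. By item 3 of Lemma 1, there is a path from the root of $M'$ to a leaf along which every agent forces this set. At some node of the path, each $X_i$ is forced by a coalition $K_i$ with $|K_i|\le k$.

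Every member of $U_{X_i}$ blocks $X_i$ at that node, so $U_{X_i}\subseteq K_i$ by item 4 of Lemma 1. Hence, $K_i=U_{X_i}$ for $i\le3$, and $K_4$ has at most one member outside $P_4$. By the same item, $K_4$ meets each of $K_1$, $K_2$, and $K_3$. This is impossible, because these three sets avoid $P_4$ and have no common member.

*Item 4.* A majority roll call among $2r+1$ agents has both blocking numbers equal to 1. By Theorem 1, it is equivalent to a diffusion-free mechanism $N$. Let $M$ begin with a new agent who chooses between a leaf $z$ labeled No and the root of $N$.

An old agent who blocks an alternative at the new root also blocks it at both children of that root. Hence, no old agent is responsible at $z$, and at most one is responsible at any other leaf. Thus, $d(M)\le2$. The only ancestors of $z$ are $z$ and the root. No coalition forces Yes at $z$, and forcing Yes at the root takes $r+2$ agents. Therefore, $M$ is not an elected $r$-oligarchy. $\square$

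## Conclusion

In finite sequential mechanisms with perfect information, the distribution of power determines exactly how much diffusion is unavoidable. It is the largest number of disjoint coalitions that can each block the alternative in question, and any diffusion beyond this number can be removed by changing the procedure. Elected dictatorship corresponds to the case in which this number is one for every alternative.

The assumption on the order and visibility of moves matters. If the 50 states voted by a single simultaneous ballot, no state would ever have a strategy to prevent either outcome, and the lower bound would fail. We also leave open whether the optimum of Theorem 1 can always be attained by a tree of size polynomial in the size of the given mechanism.
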